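\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\vol}{vol}

\title{A one-step convergence proof for tree-based noisy parallel surrogate optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ProSRS is a parallel surrogate algorithm for noisy optimization that moves up and down a tree of nested boxes. Shou and West proved that the best point it has evaluated converges almost surely to the global minimizer. We give a shorter, self-contained proof of their theorem that analyzes a single iteration. With probability bounded away from zero, an iteration either evaluates a near-optimal point or moves closer to the root. One inequality and an induction on depth then give the result.
\end{abstract}

\section{Introduction}

This paper concerns the problem
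\begin{equation}\label{eq:problem}
\min_{x\in\mathcal D}F(x),\qquad F(x)=\mathbb E_\omega[f(x,\omega)],\qquad \mathcal D=\prod_{i=1}^d[a_i,b_i],\quad a_i<b_i,
\end{equation}
in which $F$ can be accessed only through costly samples of $f$. Shou and West \cite{SW} designed the Progressive Stochastic Response Surface (ProSRS) algorithm for this problem. Their main theorem says that its evaluated point of least true objective value tends to the minimizer almost surely.

Convergence of a random search is usually deduced from a lower bound, valid for every history, on the chance of sampling near the minimizer. See Solis and Wets \cite{SoW}, Spall \cite[Theorem~2.1]{Spall}, and the criterion recalled in \cite[Theorem~1]{NZ}. Regis and Shoemaker \cite{RS} brought this approach to stochastic response surface (SRS) methods by observing that if all candidate points fall in a set, then so does the selected one. ProSRS has no such bound, because its current box may miss the target altogether. For noise-free trust-region search, Eriksson and Poloczek \cite{EP} instead show that restarts recur forever, but in ProSRS the timing of restarts depends on the noise.

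The only earlier proof for ProSRS that we know is the original one \cite[Appendix~A]{SW}. It cuts time into blocks long enough for either a restart or a climb to the root. For each of three situations in which a block can begin, it bounds the probability of a successful path through the block. It treats the first block separately and multiplies the bounds to get convergence in probability. A subsequence argument then gives almost sure convergence.

Compared with that proof, ours (1) replaces the blocks and paths by an estimate for one iteration, (2) needs no separate case for restarts or for the start of the run, (3) obtains almost sure convergence directly, and (4) invokes no outside result. From \cite{SW} we keep the bound on the depth of the tree and the use of the minimum zoom-out probability. From \cite{RS} we keep the observation about candidates and the density bound behind it. Everything we use is proved below.

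We claim no novelty for the underlying probabilistic principle. Passing from one-step progress to a hitting time is the theme of drift analysis \cite{Lengler}, and Doerr \cite[Theorem~5]{Doerr} starts from a one-step hypothesis similar to ours, although he then argues by blocks. Our induction adapts the textbook use of the Chapman--Kolmogorov inequality to carry transience from one state of a Markov chain to another.

Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:conv} states the theorem, and Section~\ref{sec:concl} concludes. The proof is in Appendix~\ref{app:proof}.

\section{The ProSRS algorithm}\label{sec:alg}

We recall from \cite[Section~2]{SW} the rules that matter for convergence. The surrogate, the scoring of candidates and the noise law play no part. Side lengths and volumes are measured in units in which $\mathcal D$ is the unit cube.

\subsection{Overview of the algorithm}

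The algorithm maintains a rooted tree and a current node. A node carries a box $\Omega\subseteq\mathcal D$ with sides $\ell_1,\dots,\ell_d$, evaluation data in $\Omega$, a variable $S=(\gamma,p,\sigma)$, and a zoom-out probability $\beta\ge\beta_{\min}>0$. Its \emph{level} is its distance from the root. Every new node has $S=S_{\rm init}$. A run begins by evaluating a finite initial design and creating the root, whose box is $\mathcal D$. Each iteration then performs four steps.

\begin{enumerate}
\item If the current node has a parent, move to the parent with probability $\beta$ (\emph{zoom out}).
\item Draw candidates in the current box and evaluate some of them (Section~\ref{sec:srs}).
\item Update the variable $S$ of the current node (Section~\ref{sec:update}).
\item If $\sigma<\sigma_{\rm crit}$, form a child and apply the restart test (Section~\ref{sec:zoom}). If the test holds, begin again from a new design and a new root (\emph{restart}). Otherwise reset the current node's $S$ to $S_{\rm init}$ and move to the child (\emph{zoom in}).
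\end{enumerate}

In \cite{SW}, Step~1 is written at the end of the loop. It does nothing at the root, where the run starts and restarts, so writing it first leaves the run unchanged.

\subsection{Stochastic response surface method}\label{sec:srs}

Let $x^*\in\Omega$ be the node's data point of least surrogate value. Step~2 draws a fixed number $t$ of candidates, independently given the past. A Type~I candidate is uniform on $\Omega$. A Type~II candidate is a Gaussian vector with mean $x^*$ and covariance $\operatorname{diag}(\sigma^2\ell_i^2)$, projected onto $\Omega$. The value of $p$ determines how many there are of each type. At least one candidate is evaluated.

\subsection{Update procedure for variable $S$}\label{sec:update}

The schedule has two phases. While $p\ge0.1$, an update changes only $p$. Afterwards, an update may halve $\sigma$ and lower $\gamma$, depending on the observed values. A node starts in the first phase and above the critical value:
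\begin{equation}\label{eq:schedule}
p_{\rm init}\ge0.1,\qquad \sigma_{\rm init}>\sigma_{\rm crit}>0.
\end{equation}
The values in \cite[Table~1]{SW} are $p_{\rm init}=1$, $\sigma_{\rm init}=0.1$ and $\sigma_{\rm crit}=0.025$.

\subsection{Zoom strategy}\label{sec:zoom}

Constants $\rho,r\in(0,1)$ are fixed. Step~4 uses an existing child whose box contains $x^*$, if there is one. Otherwise it creates a child by intersecting $\Omega$ with the box centered at $x^*$ with sides $\rho\ell_i$. Let $q\ge1$ be the number of evaluations since the latest start or restart that lie in the child's box, and let $\ell_i'$ be the sides of that box. The restart test is
\begin{equation}\label{eq:restart}
q^{-1/d}\ell_i'<r\qquad\text{for all }i.
\end{equation}

\section{Convergence}\label{sec:conv}

The following is Theorem~1 of \cite{SW}, with the same hypotheses and conclusion. As there, evaluated points are ranked by $F$, not by their noisy observations.

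\begin{thm}\label{thm:main}
Let the function $F$ of Eq.~\ref{eq:problem} be continuous on $\mathcal D$, and let $x_{\rm opt}\in\mathcal D$ satisfy
\[
\mu(\eta):=\inf\{F(x):x\in\mathcal D,\ \|x-x_{\rm opt}\|\ge\eta\}>F(x_{\rm opt})\qquad\text{for every }\eta>0,
\]
where $\inf\emptyset=+\infty$. Let $x_n$ minimize $F$ over all points that ProSRS has evaluated by the end of iteration $n$. Then $x_n\to x_{\rm opt}$ with probability one.
\end{thm}

\begin{proof}
The argument is given in Appendix~\ref{app:proof}.
\end{proof}

Eq.~\ref{eq:schedule} ensures that a zoom-out is not immediately undone by a zoom-in. The proof in \cite{SW} relies on this fact tacitly, when it takes $z$ consecutive zoom-outs to lead from level $z$ to the root. Appendix~\ref{app:extra} shows that the theorem survives even for initial values that violate Eq.~\ref{eq:schedule}. That extension is not needed for the algorithm as specified in \cite{SW}.

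\section{Conclusion}\label{sec:concl}

We derived the convergence of ProSRS from two facts: the level is bounded, and each iteration has a fixed positive chance of hitting the target or lowering the level. The same proof applies to any tree-based search with these two properties. Like the original, it uses extremely small constants and gives no practical rate of convergence.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Fix $\eta>0$ and put $B=\{x\in\mathcal D:F(x)<\mu(\eta)\}$. This set is nonempty and open in $\mathcal D$, so $\vol B>0$. Say that an iteration \emph{hits} if its Step~2 evaluates a point of $B$, and let $T\le\infty$ be the first iteration that hits. For $n\ge T$ we have $F(x_n)<\mu(\eta)$, and hence $\|x_n-x_{\rm opt}\|<\eta$. Since it is enough to consider $\eta=1,\frac12,\frac13,\dots$, we need only show that $P(T=\infty)=0$.

Let $\mathcal F_n$ be the history and $z_n$ the current level just before iteration $n$. A box at level $z$ has sides at most $\rho^z$, so by Eq.~\ref{eq:restart} it is never entered if $\rho^z<r$. Thus $z_n\le Z:=\lfloor\log_\rho r\rfloor$.

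\medskip\noindent\emph{Candidates.}
On the current box $\Omega$, the uniform density is at least $1$, and the Gaussian density is at least $(2\pi\sigma^2)^{-d/2}e^{-d/(2\sigma^2)}$ because $|x_i-x_i^*|\le\ell_i\le1$. Projection only adds mass to subsets of $\Omega$. During Step~2, $\sigma$ lies between the positive constants $\sigma_{\rm crit}$ and $\sigma_{\rm init}$, because of Step~4. So there is a constant $\kappa>0$ such that, given the past, for every Borel set $A\subseteq\Omega$,
\begin{equation}\label{eq:cand}
\text{all $t$ candidates lie in $A$ with probability at least }(\kappa\vol A)^t.
\end{equation}

\noindent\emph{One iteration.}
If $z_n=0$, then $\Omega=\mathcal D$, and iteration $n$ hits with probability at least $(\kappa\vol B)^t$. If $z_n>0$, it moves to the parent with probability at least $\beta_{\min}$. The parent was last left by zooming in, so its variable is $S_{\rm init}$. By Eq.~\ref{eq:schedule}, Step~3 then leaves $\sigma$ unchanged and Step~4 does nothing, so $z_{n+1}=z_n-1$. Therefore
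\begin{equation}\label{eq:onestep}
P(\text{iteration $n$ hits, or }z_{n+1}<z_n\mid\mathcal F_n)\ \ge\ c:=\min\{\beta_{\min},(\kappa\vol B)^t\}>0.
\end{equation}

\noindent\emph{Induction on the level.}
Let $u_k(n)=P(T\ge n,\ z_n<k)$. The event $\{T\ge n,\ z_n<k+1\}$ belongs to $\mathcal F_n$. If it occurs together with the event in Eq.~\ref{eq:onestep}, then either $T=n$, or else $T\ge n+1$ and $z_{n+1}<k$. Hence
\[
c\,u_{k+1}(n)\ \le\ P(T=n)+u_k(n+1).
\]
Now $u_0=0$, and $P(T=n)\to0$ because these probabilities sum to at most one. By induction on $k$, each $u_k(n)$ tends to $0$ as $n\to\infty$. For $k=Z+1$ this says that $P(T\ge n)\to0$, so $P(T=\infty)=0$.
\end{proof}

\section{Extension to arbitrary initial values}\label{app:extra}

Here we replace Eq.~\ref{eq:schedule} by $\sigma_{\rm init},\sigma_{\rm crit}>0$. The bound $z_n\le Z$ and Eq.~\ref{eq:cand} still hold. The induction above works for any bounded, nonnegative, $\mathcal F_n$-measurable integers $w_n$ that satisfy Eq.~\ref{eq:onestep} in place of $z_n$, with some $c>0$. We construct such integers.

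Each side of a child is at least $\rho/2$ times the corresponding side of its parent, so every box ever formed has sides at least $(\rho/2)^{Z+1}$. Divide $\mathcal D$ into a grid of $K^d$ equal cells, with $K$ so large that each such box contains a cell. Fix an integer $M>r^{-d}$. A cell holding $j$ evaluations since the latest start or restart has \emph{deficit} $\max\{M-j,0\}$. A child that contains a cell of deficit zero satisfies Eq.~\ref{eq:restart}. Let $R_n$ be the total deficit just before iteration $n$. Put $w_n=0$ if $z_n=0$, and $w_n=z_n+R_n$ otherwise, so that $0\le w_n\le Z+MK^d$.

If $z_n=0$, the iteration hits with probability at least $(\kappa\vol B)^t$, as before. If $z_n>0$, let $Q$ be a cell of largest deficit among those inside the parent's box. With probability at least $\beta_{\min}(\kappa K^{-d})^t$, the iteration zooms out and evaluates a point of $Q$. We check that $w_{n+1}<w_n$ on this event. This is clear if $z_{n+1}=0$. Otherwise there was no restart, so $R_{n+1}\le R_n$ and $z_{n+1}\le z_n$. If $Q$ had positive deficit, the first inequality is strict. If not, every cell inside the parent's box had deficit zero, so forming a child would have caused a restart. There was therefore no zoom-in, and the second inequality is strict. Thus Eq.~\ref{eq:onestep} holds for $w_n$ with a positive constant, and Theorem~\ref{thm:main} follows. \qed

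\end{document}
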